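# On the global convergence of Baum–Welch with a tag dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

The Baum–Welch algorithm has been the standard way to train hidden Markov models for more than fifty years. Its classical guarantee is that the likelihood never decreases. The known statistical guarantees require a starting point that is already close to the truth.

We consider the setting in which the algorithm is traditionally used in language processing: the text is unlabeled, and a dictionary lists the hidden states that may emit each word. Two numbers govern the outcome. The *ambiguity* $\delta$ measures how often a state emits a word with several listed states. The *load* $\kappa$ measures how much text the dictionary allows a pair of neighboring states to absorb.

We prove that if $\delta\kappa\le 1/100$, then Baum–Welch converges to the global optimum of the population likelihood from every positive initialization. If the initial entries are at least $\eta$, the gap after $t$ steps is $O(\kappa\log(e\kappa/\eta)/t)$. The number of states and the irreducible transition matrix are arbitrary, and no rank, mixing or identifiability condition is needed. We also give a polynomial sample bound for the unmodified algorithm.

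The condition is tight up to an absolute constant. For every $\delta\le1$ there is a 16-state model with $\delta\kappa\le 28$ on which an open set of initializations converges to a wrong answer.

## 1 Introduction

Baum–Welch (Baum et al., 1970) is the instance of EM (Dempster et al., 1977) for hidden Markov models. It is simple and fast, but it climbs a non-concave objective. When it reaches the top is a long-standing question.

General theory gives stationarity of limit points under regularity conditions (Wu, 1983). Global guarantees for EM are known for mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), and they fail for three (Jin et al., 2016). For Baum–Welch, the closest result to ours is by Yang et al. (2017). They prove geometric convergence from a ball around the true parameters, and verify their conditions for a two-state model with Gaussian emissions.

We study discrete emissions constrained by a dictionary, and determine up to a constant factor when global convergence can be guaranteed in terms of ambiguity and load. As far as we know, this is the first global guarantee for Baum–Welch on such models with any number of states and arbitrary transitions. The theorems concern the algorithm as it is normally run, with no smoothing, thresholding, restarts or spectral initialization.

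There are two main obstacles. First, the optimum need not be isolated, so the update is not in general a contraction, even near the truth. Second, no occurrence of an ambiguous word needs to reveal its state, and the initial emission probabilities can be wrong by arbitrary factors. We handle both through an exact information identity.

## 2 Hidden Markov models and Baum–Welch

A hidden Markov model $\theta=(A,B)$ has $K$ hidden states, which we call *tags*, and a finite vocabulary. It generates text as follows:

- The tags form a Markov chain with transition matrix $A$.
- A position with tag $i$ emits the word $w$ with probability $B(i,w)$.

Baum–Welch alternates between two steps:

- **E-step:** Compute the expected number of uses of each transition and emission, given the text and the current model.
- **M-step:** Normalize these counts to get the next model.

The text comes from a true model $\theta^*$ whose chain is irreducible, with stationary distribution $\pi^*$. We write
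$$a^*_{ij}=\pi^*_iA^*(i,j),\qquad b^*_{iw}=\pi^*_iB^*(i,w),\qquad f_w=\sum_i b^*_{iw}.$$
We call $a^*$ and $b^*$ the *counts* of the model. Words with frequency $f_w=0$ are removed from the vocabulary.

## 3 Tag dictionaries

A dictionary assigns to each word $w$ a set $\Delta(w)$ of tags. This set contains every tag that emits $w$ under $\theta^*$, and possibly others. The learner keeps $B(i,w)=0$ for $i\notin\Delta(w)$.

A word with $\Delta(w)=\{i\}$ is an *anchor* of $i$. All other words are *ambiguous*. We assume that every tag has an anchor. We merge the anchors of $i$ into one word $\omega_i$, with frequency $\alpha_i>0$. Merging does not affect the E-step, and the M-step divides the merged probability in proportion to the observed frequencies.

This setting has a long empirical history (Merialdo, 1994; Elworthy, 1994). The results depend heavily on the initialization (Goldberg et al., 2008) and on whether unlikely entries are pruned from the dictionary (Banko and Moore, 2004). Ravi and Knight (2009) observed that EM often assigns frequent words to rare tags.

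Provable methods for hidden Markov models have mostly been based on moments. These include the algorithms of Mossel and Roch (2006) and Hsu et al. (2012), and the anchor-based algorithm of Stratos et al. (2016). They rely on rank conditions and do not address the behavior of Baum–Welch.

Our results are stated in terms of two properties:

- How much of a tag's true output is ambiguous.
- How much text the dictionary would allow a tag to take over, compared with the frequency of its anchor.

Sections 6 and 7 make the following statement precise.

**Theorem (informal).** *If the product of these two quantities is below a small constant, Baum–Welch reaches the global optimum from every positive start. If the product is allowed to be a large constant, it can fail, however rare the ambiguous words are.*

## 4 The updates in the long corpus limit

### 4.1 Segments

An anchor reveals its tag, so the anchors cut the text into pieces whose tags are conditionally independent. This regeneration is a standard device; see, for example, Han and Marcus (2006).

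A *segment* $\sigma=(i,w_1,\dots,w_k,j)$ is a string $\omega_iw_1\cdots w_k\omega_j$ in which all the $w_l$ are ambiguous. It starts at $i$, ends at $j$, and has length $|\sigma|=k\ge0$. Given its first word, its probability is
$$Q_\theta(\sigma)=\sum_{z_1,\dots,z_k}A(i,z_1)B(z_1,w_1)\cdots B(z_k,w_k)A(z_k,j)B(j,\omega_j).$$
For $k=0$ this means $A(i,j)B(j,\omega_j)$. The true frequency of $\sigma$ is $M^*(\sigma)=\alpha_iQ_{\theta^*}(\sigma)$.

By the ergodic theorem, the log-likelihood gap per word tends to
$$\mathcal L(\theta)=\sum_\sigma M^*(\sigma)\log\frac{Q_{\theta^*}(\sigma)}{Q_\theta(\sigma)}.$$
This is the KL divergence rate. It is nonnegative, and it vanishes exactly at the global optima.

### 4.2 The population updates

Let $P_\theta(\cdot\mid\sigma)$ be the posterior distribution of $z_1,\dots,z_k$. Under this posterior, let $c_{ij}(\sigma;\theta)$ be the expected number of transitions $i\to j$ among the $k+1$ transitions of $\sigma$. Let $c_{zw}(\sigma;\theta)$ be the expected number of positions $l$ with $z_l=z$ and $w_l=w$.

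**Algorithm 1 (one step of Baum–Welch, $\theta\mapsto\theta'$).**

- **E-step:** Set $b'_{i\omega_i}=\alpha_i$. For all tags $i,j,z$ and ambiguous words $w$, set
$$a'_{ij}=\sum_\sigma M^*(\sigma)c_{ij}(\sigma;\theta),\qquad b'_{zw}=\sum_\sigma M^*(\sigma)c_{zw}(\sigma;\theta).$$
- **M-step:** With $\pi'_i=\sum_wb'_{iw}$, set $A'(i,j)=a'_{ij}/\pi'_i$ and $B'(i,w)=b'_{iw}/\pi'_i$.

Replacing the true frequencies by those of a finite corpus gives the usual algorithm.

## 5 Initializations

We call $\theta^0$ *$\eta$-positive* if all its transition probabilities, and all its emission probabilities allowed by the dictionary, are at least $\eta$. This is our only requirement.

For example, the customary uniform initialization is $\eta$-positive with $1/\eta$ equal to the vocabulary size. The learner does not need to know which transitions occur, or which dictionary entries are really used.

## 6 Case study 1: Lightly loaded tags, arbitrary initialization

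Call a pair of tags $(i,j)$ *admissible* if some bigram $vw$ of positive frequency has $i\in\Delta(v)$ and $j\in\Delta(w)$. The two parameters are the following.

- *Ambiguity.* Let
$$\delta_i=\frac1{\alpha_i}\sum_{w\text{ ambiguous}}b^*_{iw},\qquad \delta=\max_i\delta_i.$$
- *Load.* Let
$$\kappa_i=\frac1{\alpha_i}\sum_{w:\,i\in\Delta(w)}f_w\ \ge 1,\qquad \kappa=\max_{(i,j)\text{ admissible}}\kappa_i\kappa_j.$$

The load depends only on the dictionary and the unlabeled text. Since $\delta\le\kappa-1$, the observable condition $\kappa(\kappa-1)\le1/100$ implies the hypothesis below.

**Theorem 1.** *Suppose $\delta\kappa\le1/100$. From any $\eta$-positive initialization, the iterates of Algorithm 1 satisfy*
$$\mathcal L(\theta^t)\le\frac{1000\,\kappa\log(e\kappa/\eta)}{t}\qquad\text{for all }t\ge1.$$
*If in addition the $K$ matrices $\big(A^*(i,z)A^*(z,j)\big)_{i,j}$, indexed by $z$, are linearly independent, then $\theta^t\to\theta^*$. This holds in particular when $A^*$ is invertible.*

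The proof splits the loss into a part $X$ on pairs of adjacent anchors and a part $Y$ on segments that contain ambiguous words. It has three steps.

- *Calibration.* After one update, every iterate reproduces the word frequencies exactly.
- *Progress on the emissions.* The divergence between the true and fitted emission counts drops by at least $(1-2\delta)Y-2\delta X$ in each step. The reason is that revealing the tag of an ambiguous word splits its segment into two shorter segments, both of which also occur in the text.
- *Control of the transitions.* Adjacent anchors contribute their true counts whatever the current model is. As a result, $X$ is at most $O(\kappa)Y$ on average over time, apart from an initial term.

The gain from the second step therefore exceeds the loss when $\delta\kappa$ is small.

Using a divergence from the optimum as a potential goes back to the analysis of EM for mixture weights, where the likelihood is concave (Csiszár and Tusnády, 1984; Vardi et al., 1985). In the third step we write the update as a convex combination of the truth and an error term, and read off a multiplicative lower bound. This technique is due to Awasthi and Risteski (2015), who used it for topic models.

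## 7 Case study 2: Overloaded rare tags

One might expect small ambiguity to suffice, since nearly every position is then labeled. This is false, and the dependence on the load in Theorem 1 is the correct one.

**Theorem 2.** *For every $\delta\in(0,1]$ there are a model with 16 tags and a dictionary, with ambiguity $\delta$ and load $\kappa\le28/\delta$, such that the following holds. From a nonempty open set of positive initializations, Algorithm 1 converges to a fixed point and $\inf_{t\geq 1}\mathcal L(\theta^t)>0$.*

In the construction, each of three rare tags takes over two words that are much more frequent than its anchor. Its fitted transitions then describe those words instead of its own output. Each word is partly emitted by another rare tag, which has been taken over in the same way. The three errors sustain each other.

## 8 On finite corpora

Suppose there is a boundary tag $\sharp$ that is listed for no ambiguous word. The stretches of text between successive visits to $\sharp$ are independent *sentences*. Let $\tau\geq 1$ bound the expected time until the next visit to $\sharp$, starting from any tag.

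**Theorem 3.** *Suppose $\delta\kappa\le1/200$ and all nonzero counts of $\theta^*$ are at least $\eta$. Let $\varepsilon,\beta\in(0,1)$ and $T=\lceil C\kappa\log(e\kappa/\eta)/\varepsilon\rceil$, for a sufficiently large absolute constant $C$. Given at least $\mathrm{poly}(\tau,1/\eta,1/\varepsilon,\log(1/\beta))$ sentences, the following holds with probability at least $1-\beta$. From every $\eta$-positive initialization, $T$ steps of Baum–Welch on this corpus give $\mathcal L(\theta^T)\le\varepsilon$.*

The same corpus is used in every step. The hypotheses force the number of tags and the vocabulary size to be at most $1/\eta$, so they do not appear separately.

## 9 Discussion and open problems

Theorems 1 and 2 place the threshold for $\delta\kappa$ between $1/100$ and $28$. We do not know its exact value. English text with a standard tag dictionary is far more ambiguous than our constant permits, so Theorem 1 does not cover that application. We also assume throughout that the model is correctly specified.

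The example in Theorem 2 uses a dictionary that forbids certain tags for the ambiguous words. If every ambiguous word may take every tag, we do not know whether small ambiguity alone rules out attracting spurious fixed points. It would also be interesting to find an analogue of Lemma 5 for the inside–outside algorithm.

# Supplementary material

## A Notation

For $x,y\ge0$ let $g(x,y)=x\log(x/y)-x+y$, with $g(0,y)=y$. Let $\psi(u)=e^u-1-u$. We use three standard facts.

- **(G1)** The log-sum inequality: $g(\sum c_lx_l,\sum c_ly_l)\le\sum c_l\,g(x_l,y_l)$ for weights $c_l\ge0$.
- **(G2)** $(\sqrt x-\sqrt y)^2\le g(x,y)\le(x-y)^2/y$.
- **(G3)** $g(x,y)\ge(x-y)u-y\psi(u)$ for all real $u$.

For nonnegative vectors, write $h(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. We write $i(\sigma)$ and $j(\sigma)$ for the start and end of a segment.

## B Case study 1: Lightly loaded tags, arbitrary initialization

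We prove Theorem 1, following the three steps of Section 6. Throughout, $\delta\kappa\le1/100$, and hence also $\delta\le1/100$.

### B.1 Calibration

Consider a model that respects the dictionary, together with a stationary distribution $\pi$. Its counts are $a_{ij}=\pi_iA(i,j)$ and $b_{iw}=\pi_iB(i,w)$. We call it *calibrated* if:

- $\sum_ib_{iw}=f_w$ for every word $w$;
- $a_{ij}=0$ for every inadmissible pair;
- every count that is positive in $\theta^*$ is positive in $\theta$.

The true model is calibrated. For a calibrated model, set
$$M(\sigma)=\alpha_{i(\sigma)}Q_\theta(\sigma),\qquad s_{ij}=\frac{\pi_i\pi_j}{\alpha_i\alpha_j}.$$
If $M(\sigma)=0$ then $M^*(\sigma)=0$, and we omit such segments from all sums. We write $M(i,j)$ for the value on a segment of length zero.

**Lemma 4.** *The iterates $\theta^t$ are calibrated for $t\ge1$. Every calibrated model satisfies*
$$\sum_{i(\sigma)=i}M(\sigma)=\sum_{j(\sigma)=i}M(\sigma)=\alpha_i,\qquad \sum_\sigma|\sigma|M(\sigma)=1-\sum_i\alpha_i,\tag{1}$$
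$$a_{ij}=\sum_\sigma M(\sigma)c_{ij}(\sigma;\theta),\qquad b_{zw}=\sum_\sigma M(\sigma)c_{zw}(\sigma;\theta)\quad(w\text{ ambiguous}),\tag{2}$$
$$M(i,j)=a_{ij}/s_{ij},\qquad 1\le s_{ij}\le\kappa\ \text{ for admissible }(i,j).\tag{3}$$
*Moreover, let $\sigma=(i,w_1,\dots,w_k,j)$, and split it at position $l$ into $\sigma^-=(i,w_1,\dots,w_{l-1},z)$ and $\sigma^+=(z,w_{l+1},\dots,w_k,j)$. Then*
$$M(\sigma)\,P_\theta(z_l=z\mid\sigma)=M(\sigma^-)M(\sigma^+)\frac{b_{zw_l}}{\alpha_z^2}.\tag{4}$$

*Proof.* In a calibrated model, $b_{i\omega_i}=\alpha_i$ and $\alpha_i\le\pi_i\le\kappa_i\alpha_i$. Thus $B(i,\omega_i)=\alpha_i/\pi_i\ge1/\kappa_i$, which gives (3).

The same bound shows that the stationary text is almost surely a concatenation of segments whose lengths have geometric tails. The segment $\sigma$ has frequency $M(\sigma)$. Counting anchors, ambiguous words, transitions and emissions segment by segment gives (1) and (2).

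For (4), the product $M(\sigma^-)M(\sigma^+)$ has the factor $B(z,\omega_z)\alpha_z=\alpha_z^2/\pi_z$ at the junction. Multiplying by $b_{zw_l}/\alpha_z^2$ turns it into $B(z,w_l)$, as required.

Now consider an update. Each interior position of a segment has one incoming and one outgoing transition. With (1) for $M^*$, this gives $\sum_ja'_{ij}=\sum_ja'_{ji}=\pi'_i$, so $\pi'$ is stationary for $A'$. Summing the posterior over tags gives $\sum_zb'_{zw}=f_w$. Only admissible pairs receive counts.

Finally, by induction, every tag sequence that is possible under $\theta^*$ has positive posterior probability. So the counts on the true support stay positive. ∎

For a calibrated model, abbreviate $g(\sigma)=g(M^*(\sigma),M(\sigma))$ and define
$$X=\sum_{|\sigma|=0}g(\sigma),\qquad Y=\sum_{|\sigma|\ge1}|\sigma|\,g(\sigma),\qquad V=\sum_{z,\ w\text{ ambiguous}}b^*_{zw}\log\frac{b^*_{zw}}{b_{zw}}.$$
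By (1), $M$ and $M^*$ have the same total mass, so $\mathcal L=\sum_\sigma g(\sigma)\le X+Y$. Similarly, $V=\sum g(b^*_{zw},b_{zw})\ge0$.

All series below converge absolutely. Indeed, $M$ and $M^*$ have geometric tails, and $|\log(M^*/M)|=O(|\sigma|+1)$ on the support of $M^*$.

### B.2 Progress on the emissions

Define
$$D(\sigma;\theta^*,\theta)=\sum_{l=1}^{|\sigma|}\mathrm{KL}\big(P_{\theta^*}(z_l\mid\sigma)\,\big\|\,P_\theta(z_l\mid\sigma)\big),\qquad F(\theta)=\sum_\sigma M^*(\sigma)D(\sigma;\theta^*,\theta).$$
The next lemma computes $F$ exactly. It is the main step of the proof.

**Lemma 5.** *Let $\theta$ be calibrated, with update $\theta'$. Then $V(\theta')\le F(\theta)$, and*
$$F(\theta)=V(\theta)-\sum_\sigma\big(|\sigma|-\delta_{i(\sigma)}-\delta_{j(\sigma)}\big)g(\sigma)\ \le\ V(\theta)-(1-2\delta)Y(\theta)+2\delta X(\theta).$$

*Proof.* By (2) for $\theta^*$ and the definition of the update,
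$$b^*_{zw}=\sum_{\sigma,\,l:\,w_l=w}M^*(\sigma)P_{\theta^*}(z_l=z\mid\sigma),\qquad b'_{zw}=\sum_{\sigma,\,l:\,w_l=w}M^*(\sigma)P_{\theta}(z_l=z\mid\sigma).$$
The log-sum inequality gives $V(\theta')\le F(\theta)$.

Let $\ell=\log(M^*/M)$. Applying (4) to both models,
$$\log\frac{P_{\theta^*}(z_l=z\mid\sigma)}{P_\theta(z_l=z\mid\sigma)}=\log\frac{b^*_{zw_l}}{b_{zw_l}}+\ell(\sigma^-)+\ell(\sigma^+)-\ell(\sigma).$$
To obtain $F$, we sum this over triples $(\sigma,l,z)$ with weight
$$M^*(\sigma)P_{\theta^*}(z_l=z\mid\sigma)=M^*(\sigma^-)M^*(\sigma^+)\,b^*_{zw_l}/\alpha_z^2.$$
These triples correspond bijectively to choices of a tag $z$, an ambiguous word $w$, a segment $\sigma^-$ ending at $z$, and a segment $\sigma^+$ starting at $z$. We evaluate the four terms using (1).

- In the first term, summing out $\sigma^-$ and $\sigma^+$ leaves $V(\theta)$.
- In the second, summing out $\sigma^+$ and $w$ leaves $\sum_\sigma\delta_{j(\sigma)}M^*(\sigma)\ell(\sigma)$.
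- The third similarly gives $\sum_\sigma\delta_{i(\sigma)}M^*(\sigma)\ell(\sigma)$.
- In the fourth, summing out $l$ and $z$ leaves $-\sum_\sigma|\sigma|M^*(\sigma)\ell(\sigma)$.

Hence, with $\lambda(\sigma)=|\sigma|-\delta_{i(\sigma)}-\delta_{j(\sigma)}$,
$$F(\theta)=V(\theta)-\sum_\sigma\lambda(\sigma)M^*(\sigma)\ell(\sigma).$$
By (1), $\sum_\sigma\lambda(\sigma)(M(\sigma)-M^*(\sigma))=0$. We may therefore replace $M^*\ell$ by $g$, which proves the identity.

The last inequality follows because $g\ge0$, while $\lambda\ge-2\delta$ on segments of length zero and $\lambda\ge(1-2\delta)|\sigma|$ on the rest. ∎

### B.3 Control of the transitions

It remains to bound the term $2\delta X$. We begin with a scalar inequality.

**Lemma 6.** *Let $s\ge1$ and $x,y,\mu\ge0$. Whenever the right side is finite,*
$$g\Big(x,\frac{x+y}{s}\Big)\le\Big(1-\frac1{5s}\Big)g(x,\mu)+2g\big(y,(s-1)\mu\big).$$

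*Proof.* If $\mu=0$, then $x=y=0$ and there is nothing to prove. Otherwise, rescale so that $\mu=1$, and put $z=(x+y)/s$. Expanding the definition of $g$ gives
$$g(x,1)+g(y,s-1)=g(x+y,s)+g(x,z)+g(y,(s-1)z).$$
Consequently,
$$g(x,z)\le g(x,1)+2g(y,s-1)-S,\qquad\text{where } S=g(x+y,s)+g(y,s-1).$$
It suffices to show $S\ge g(x,1)/(5s)$. Apply (G3) to the first term of $S$ with $u$, and to the second with $-u$. This gives
$$S\ge(x-1)u-s\big(\psi(u)+\psi(-u)\big).$$

If $x\ge1$, take $u=(\log x)/(2s)$. The power series of $\psi$ shows that $\psi(-u)\le\psi(u)\le\psi(\log x)/(2s)^2$. Therefore
$$S\ge\frac{(x-1)\log x-\psi(\log x)}{2s}=\frac{g(x,1)}{2s}.$$

If $x<1$, take $u=(x-1)/(2s)$. Since $|u|\le1/2$, we have $\psi(u)+\psi(-u)\le1.2u^2$. Therefore $S\ge(x-1)^2/(5s)$, and (G2) finishes the proof. ∎

We first analyze the new transition counts with the old normalization $s_{ij}$.

**Lemma 7.** *Let $\theta$ be calibrated, with update $\theta'$. Then*
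$$\sum_{i,j}g\big(M^*(i,j),\,a'_{ij}/s_{ij}\big)\le\Big(1-\frac1{5\kappa}\Big)X(\theta)+4Y(\theta),\qquad h(\pi,\pi')\le Y(\theta).$$

*Proof.* Inadmissible pairs contribute zero. For an admissible pair, separate out the segment of length zero:
$$a'_{ij}=M^*(i,j)+y_{ij},\qquad y_{ij}=\sum_{|\sigma|\ge1}M^*(\sigma)c_{ij}(\sigma;\theta).$$
By (2) and (3),
$$(s_{ij}-1)M(i,j)=\sum_{|\sigma|\ge1}M(\sigma)c_{ij}(\sigma;\theta).$$
Since $\sum_{i,j}c_{ij}(\sigma;\theta)=|\sigma|+1$, fact (G1) gives
$$\sum_{i,j}g\big(y_{ij},(s_{ij}-1)M(i,j)\big)\le\sum_{|\sigma|\ge1}(|\sigma|+1)g(\sigma)\le2Y(\theta).$$
Apply Lemma 6 with $x=M^*(i,j)$, $y=y_{ij}$, $\mu=M(i,j)$ and $s=s_{ij}\le\kappa$. Summing proves the first claim.

For the second, let $c_z(\sigma)=\sum_wc_{zw}(\sigma;\theta)$. Then $\pi'_z=\alpha_z+\sum_\sigma M^*(\sigma)c_z(\sigma)$, and $\pi_z$ is the same expression with $M$ in place of $M^*$. Since $\sum_zc_z(\sigma)=|\sigma|$, facts (G2) and (G1) give
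$$h(\pi,\pi')\le\sum_zg(\pi'_z,\pi_z)\le Y(\theta).\qquad∎$$

Next we account for the change of normalization. Its cost must not involve $X$ or $\kappa$.

**Lemma 8.** *Let $\theta$ and $\theta'$ be any two calibrated models, and let $s_{ij}$ be computed from $\theta$. Then*
$$X(\theta')\le\sum_{i,j}g\big(M^*(i,j),\,a'_{ij}/s_{ij}\big)+2.2\,h(\pi,\pi')+2.2\,Y(\theta').$$

*Proof.* Put $u_i=\log(\pi'_i/\pi_i)$, so that $a'_{ij}/s_{ij}=M'(i,j)e^{u_i+u_j}$. In general,
$$g(x,y)-g(x,ye^v)=xv+y(1-e^v)\le(x-y)v.$$
So $X(\theta')$ exceeds the sum in the statement by at most
$$\sum_{i,j}\big(M^*(i,j)-M'(i,j)\big)(u_i+u_j).\tag{5}$$

Consider the terms with $u_i$. Let $x_i$ and $x'_i$ be the masses that $M^*$ and $M'$ give to segments of positive length starting at $i$. By (1), these terms sum to $\sum_i(x'_i-x_i)u_i$.

We have $x'_i\le\alpha_i$. Under $\theta^*$, a word is ambiguous with probability at most $\delta$, given all the tags and all the other words. Hence $x_i\le\delta\alpha_i\le\alpha_i/100$, and
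$$|x'_i-x_i|\le1.1\sqrt{\alpha_i}\,\big|\sqrt{x'_i}-\sqrt{x_i}\big|.$$
Since $\pi_i,\pi'_i\ge\alpha_i$, the mean value theorem gives
$$\sqrt{\alpha_i}\,|u_i|\le2\big|\sqrt{\pi'_i}-\sqrt{\pi_i}\big|.$$
Multiplying the two bounds and using $2pq\le p^2+q^2$,
$$\sum_i(x'_i-x_i)u_i\le1.1\,h(x,x')+1.1\,h(\pi,\pi').$$
Finally, $h(x,x')\le Y(\theta')$ by (G2) and (G1).

The terms of (5) with $u_j$ satisfy the same bound, using segments that end at $j$. ∎

### B.4 Putting the bounds together

Write $X_t,Y_t,V_t$ for the values at $\theta^t$. For $t\ge1$, Lemmas 5, 7 and 8 give
$$V_{t+1}\le V_t-(1-2\delta)Y_t+2\delta X_t,\tag{6}$$
$$X_{t+1}\le\Big(1-\frac1{5\kappa}\Big)X_t+6.2\,Y_t+2.2\,Y_{t+1}.\tag{7}$$

Let $S_X=\sum_{t=1}^TX_t$ and $S_Y=\sum_{t=1}^TY_t$. Summing (7) over $t<T$, and using $X_T\ge X_T/(5\kappa)$, gives
$$S_X\le5\kappa X_1+42\kappa S_Y.$$
Summing (6) over $t\le T$, and using $V_{T+1}\ge0$, gives
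$$(1-2\delta)S_Y\le V_1+2\delta S_X\le V_1+10\delta\kappa X_1+84\delta\kappa S_Y.$$
Since $\delta\le\delta\kappa\le1/100$, we get $0.14\,S_Y\le V_1+0.1X_1$. Therefore
$$\sum_{t=1}^T\mathcal L(\theta^t)\le S_X+S_Y\le5\kappa X_1+43\kappa S_Y\le\kappa\,(308V_1+36X_1).\tag{8}$$

It remains to bound the initial values. Under $\theta^0$, consider an occurrence of an ambiguous word $w$ whose neighbors have tags $p$ and $q$. A tag $z\in\Delta(w)$ has conditional probability
$$\frac{A^0(p,z)B^0(z,w)A^0(z,q)}{\sum_{z'}A^0(p,z')B^0(z',w)A^0(z',q)}\ge\eta^3.$$
So $b^1_{zw}\ge\eta^3f_w\ge\eta^3b^*_{zw}$, and $V_1\le3\log(1/\eta)$.

Also $a^1_{ij}\ge M^*(i,j)$, so (3) gives $M^1(i,j)\ge M^*(i,j)/\kappa$. Hence $X_1\le1+\log\kappa$.

Algorithm 1 is EM for the segments weighted by $M^*$, so $\mathcal L(\theta^t)$ is nonincreasing (Dempster et al., 1977). The left side of (8) is thus at least $T\mathcal L(\theta^T)$, which proves the rate in Theorem 1.

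For the second claim, $\mathcal L(\theta^t)\to0$ and (G2) imply $M^t(\sigma)\to M^*(\sigma)$ for every $\sigma$. By (4),
$$M^t(i,w,j)=\sum_zM^t(i,z)M^t(z,j)\,b^t_{zw}/\alpha_z^2.$$
Any limit point $b$ of $b^t$ therefore satisfies
$$\sum_zM^*(i,z)M^*(z,j)\,(b_{zw}-b^*_{zw})/\alpha_z^2=0\qquad\text{for all }i,j.$$
The product $M^*(i,z)M^*(z,j)$ equals $A^*(i,z)A^*(z,j)$ times positive factors that depend separately on $i$, $z$ and $j$. Linear independence forces $b=b^*$. Then $\pi^t\to\pi^*$, and (3) gives $a^t\to a^*$. This proves Theorem 1. ∎

## C Case study 2: Overloaded rare tags

### C.1 The model

Fix $\delta\in(0,1]$, and set $H=3/\delta$ and $W=2H+3\delta/4$. Below, $j\in\mathbb Z_3$ and $d\in\{+1,-1\}$.

Every sentence has two words followed by the boundary tag $\sharp$. The first word has one of the nine tags $r_j,q_{j,d}$. The second has one of the six tags $R_j,S_j$. This makes 16 tags in total.

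There are six ambiguous words $w_{j,d}$, with
$$\Delta(w_{j,d})=\{q_{j,d},\ r_{j+d},\ r_j\}.$$
The tags $\sharp,R_j,S_j$ emit only their anchors. We specify the first tag and word by their joint masses, up to a common normalization.

- The tag $r_j$ emits its anchor with mass $1$, and each of $w_{j-1,+1}$ and $w_{j+1,-1}$ with mass $\delta/2$. It is always followed by $R_j$.
- The tag $q_{j,d}$ emits $w_{j,d}$ with mass $2H+\delta/4$, and its anchor with $1/\delta$ times that mass. It is followed by $R_j$, $S_j$ and $R_{j-d}$ in the proportions $H:H:\delta/4$.

The ambiguity is exactly $\delta$, and each ambiguous word has total mass $W$. The tag $r_j$ is listed for four such words, so
$$\kappa_{r_j}=1+4W=1+24/\delta+3\delta\le28/\delta.$$
Each $q_{j,d}$ has $\kappa_{q_{j,d}}\le3$. Every admissible pair contains one of $\sharp,R_j,S_j$, for which $\kappa_i=1$. Hence $\kappa\le28/\delta$.

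### C.2 An attracting fixed point

Let $\theta^\circ$ be the result of the M-step when every occurrence of $w_{j,d}$ is tagged $r_j$. The masses of the tag that comes next are as follows.

| | $R_j$ | $S_j$ | $R_{j+d}$ | $R_{j-d}$ | Total |
|---|---|---|---|---|---|
| After the word $w_{j,d}$ | $H$ | $H$ | $\delta/2$ | $\delta/4$ | $W$ |
| After a word tagged $r_j$ | $2H+1$ | $2H$ | $3\delta/4$ | $3\delta/4$ | $2W+1$ |

The tag $q_{j,d}$ keeps only its anchor, so its outgoing transitions are the true ones.

Let $m(w,y)$ be the mass of the word $w$ followed by the tag $y$, and measure counts in the same units. After the first iteration, $A(\sharp,z)$ is proportional to $\pi_z$ over the nine first-position tags. The emission update is therefore
$$b'_{zw}=b_{zw}\,\gamma_{zw}(\theta),\qquad \gamma_{zw}(\theta)=\sum_{y:\,m(w,y)>0}\frac{m(w,y)A(z,y)}{\sum_{z'}b_{z'w}A(z',y)}.$$

**Lemma 9.** *For $w=w_{j,d}$ and $z\in\{q_{j,d},r_{j+d}\}$, we have $\gamma_{zw}(\theta^\circ)<1$.*

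*Proof.* At $\theta^\circ$ the denominator is $WA^\circ(r_j,y)$. The ratios of the first row of the table to the second are $H/(2H+1)$, $1/2$, $2/3$ and $1/3$.

For $z=q_{j,d}$ this gives
$$\gamma_{zw}=\frac{2W+1}{W}\cdot\frac{\frac{H^2}{2H+1}+\frac H2+\frac\delta{12}}{2H+\delta/4}.$$
We have $\frac{H^2}{2H+1}=\frac H2-\frac14+\frac1{8H+4}$ and $\frac1{8H+4}\le\frac\delta{24}$. So the numerator of the second fraction is at most $\frac12(2H+\delta/4-\frac12)$. Since $2H+\delta/4\le W$,
$$\gamma_{zw}\le\Big(1+\frac1{2W}\Big)\Big(1-\frac1{2W}\Big)<1.$$

For $z=r_{j+d}$, the transition to $S_{j+d}$ contributes nothing, because that tag never follows $w$. Using $H\ge3$,
$$\gamma_{zw}=\frac1W\Big[\frac23(2H+1)+\frac{3\delta}4\Big(\frac H{2H+1}+\frac13\Big)\Big]\le\frac{4H/3+2/3+5\delta/8}{2H+3\delta/4}<1.\qquad∎$$

*Proof of Theorem 2.* For $t\ge1$, let $\epsilon_t$ be the largest of the twelve counts $b^t_{zw}$ covered by Lemma 9. The E-step that produced $\theta^t$ differs from the tagging that defines $\theta^\circ$ on mass at most $12\epsilon_t$. So $\theta^t$ is within $O(\epsilon_t)$ of $\theta^\circ$.

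The multipliers are continuous at $\theta^\circ$, since their denominators are positive there. Hence there are $\epsilon_0>0$ and $\gamma<1$ such that $\epsilon_t<\epsilon_0$ implies $\epsilon_{t+1}\le\gamma\epsilon_t$.

The set of positive initializations with $\epsilon_1<\epsilon_0$ is open. It is nonempty: take uniform transitions and make these twelve emission probabilities sufficiently small. From every initialization in this set, $\theta^t\to\theta^\circ$.

Finally, $M^*(r_j,S_j)=0$, so
$$\mathcal L(\theta^t)\ge g\big(0,M^t(r_j,S_j)\big)=M^t(r_j,S_j)\longrightarrow M^\circ(r_j,S_j)>0.$$
Since $\mathcal L(\theta^t)$ is nonincreasing, its infimum is positive. ∎

## D Estimates on the number of sentences

We prove Theorem 3. Concatenate the $n$ sentences, beginning and ending with $\omega_\sharp$, and let $\hat M$ be the empirical segment frequencies. Each anchor starts as many segments as it ends. So, as in Lemma 4, every sample iterate has a stationary distribution that reproduces the empirical word frequencies.

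The sample iterates are not calibrated to $\theta^*$. We compare them instead with the relative-frequency estimate $\theta^\dagger$ computed from the true hidden tags. This model is used only in the analysis, and its word frequencies are exactly the empirical ones. Let $M^\dagger$ be its segment frequencies.

### D.1 Uniform convergence

For $\Lambda\ge\log(4/\eta)$, let $\Theta_\Lambda$ be the set of models that respect the dictionary and whose entries on the support of $\theta^*$ are at least $e^{-\Lambda}$. Let $\Phi$ consist of the following functions on segments with $M^*(\sigma)>0$:

- the indicators of segments of length zero;
- $c_{ij}(\cdot;\theta)$, $c_{zw}(\cdot;\theta)$ and $\log Q_\theta$, for $\theta\in\Theta_\Lambda$;
- $D(\cdot;\bar\theta,\theta)$, for $\bar\theta,\theta\in\Theta_\Lambda$ where $\bar\theta$ has the same support as $\theta^*$.

Write $\langle M,\varphi\rangle=\sum_\sigma M(\sigma)\varphi(\sigma)$.

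**Lemma 10.** *Let $\xi\in(0,1)$. If $n\ge\mathrm{poly}(\tau,1/\eta,\Lambda,1/\xi,\log(1/\beta))$, then with probability at least $1-\beta$:*

1. *every count of $\theta^\dagger$ is within a factor $1\pm\xi$ of the corresponding count of $\theta^*$;*
2. *for every $\varphi\in\Phi$, both $\langle\hat M,\varphi\rangle$ and $\langle M^\dagger,\varphi\rangle$ are within $\xi$ of $\langle M^*,\varphi\rangle$.*

*Proof.* On a segment of length $k$, each tag sequence that is possible under $\theta^*$ has weight at least $e^{-(2k+2)\Lambda}$ under every model in $\Theta_\Lambda$. Hence $|\varphi|\le2(k+1)^2\Lambda$.

Each $\varphi$ is built from polynomials of degree $2k+2$ with at most $K^k$ terms. Every denominator and every argument of a logarithm is at least $e^{-(2k+2)\Lambda}$. So $\varphi$ is $e^{O((k+1)\Lambda)}$-Lipschitz in the model entries.

By Markov's inequality and the Markov property, a sentence is longer than $l\lceil2\tau\rceil$ with probability at most $2^{-l}$. Fix an accuracy $\xi'$, and truncate at length $L=O(\tau\log(n\tau\Lambda/(\xi'\beta)))$. With probability at least $1-\beta/2$, no sentence is longer than $L$. The truncation changes the expected sum of any $\varphi$ over a sentence by at most $\xi'$.

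The truncated sums are independent and bounded by $2L^2\Lambda$. There are $O(\eta^{-2})$ parameters, so these sums have a $\xi'$-net whose size has logarithm $O(\eta^{-2}(L\Lambda+\log(1/\xi')))$. For polynomially large $n$, Hoeffding's inequality and a union bound make all their averages accurate to $O(\xi')$. The same applies to the sentence length and to the true transition and emission counts.

The expected sum of $\varphi$ over a sentence is $\langle M^*,\varphi\rangle$ times the expected sentence length, which lies in $[1,\tau]$. Dividing by the average length proves the claim for $\hat M$. It also proves part 1 with relative error $O(\xi'/\eta)$, since the nonzero true counts are at least $\eta$ and zero counts are never observed.

Finally, on segments of length $k$ we then have $M^\dagger/M^*=e^{\pm O((k+1)\xi'/\eta)}$, and these segments have $M^*$-mass at most $\delta^k$. Summing over $k$ gives $|\langle M^\dagger-M^*,\varphi\rangle|=O(\Lambda\xi'/\eta)$. Take $\xi'$ to be a small multiple of $\xi\eta/\Lambda$. ∎

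### D.2 Proof of Theorem 3

Fix $T$ as in the theorem, and let $\Lambda$ be a sufficiently large multiple of $(T+\log(1/\eta))/\eta$. We work on the event of Lemma 10. Let $\zeta$ denote any error of size at most $\sqrt\xi\cdot\mathrm{poly}(\Lambda,1/\eta)$. Since $\kappa\le\eta^{-2}$, an inverse-polynomial choice of $\xi$ makes $\kappa\zeta$ a sufficiently small multiple of $\varepsilon$.

In this proof, calibration and the quantities $X,Y,V,F$ refer to $\theta^\dagger$. This model has the same support as $\theta^*$, and hence the same admissible pairs. Its ambiguity and load satisfy $\delta^\dagger\kappa^\dagger\le1/100$ and $\kappa^\dagger\le2\kappa$. So the lemmas of Section B apply to it.

**Bounds that hold at every step.** For $t\ge1$ and every true transition,
$$a^t_{ij}\ge\hat M(i,j)\ge\max\{\eta/4,\ M^\dagger(i,j)/2\}.$$
Hence $X_t\le1+\log(2\kappa^\dagger)$. The anchor counts are at least $\eta/2$. As in Section B.4, $V_1\le3\log(1/\eta)$.

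We claim by induction that $V_t\le3\log(1/\eta)+t$ for $t\le T+1$. This bound implies $\theta^t\in\Theta_\Lambda$. Indeed, on the true support $b^\dagger_{zw}\ge\eta/2$, and $g(b^\dagger_{zw},b^t_{zw})\le V_t$ gives
$$b^t_{zw}\ge b^\dagger_{zw}\exp\big(-1-V_t/b^\dagger_{zw}\big).$$
In particular, $\theta^t$ is then calibrated.

**Emissions.** Assume the claim at time $t$. Let $\bar b$ be the ambiguous emission counts from a sample E-step at $\theta^\dagger$. The log-sum inequality and Lemma 10 give
$$\sum_{z,w}\bar b_{zw}\log\frac{\bar b_{zw}}{b^{t+1}_{zw}}\le\big\langle\hat M,D(\cdot;\theta^\dagger,\theta^t)\big\rangle\le F(\theta^t)+2\xi.$$
By (2) and Lemma 10, $\bar b$ has the same support as $b^\dagger$ and agrees with it to a factor $1\pm O(\xi/\eta)$. The numbers $\log(1/b^{t+1}_{zw})$ are nonnegative, and $F(\theta^t)=O(\Lambda)$. So replacing $\bar b$ by $b^\dagger$ on the left costs at most $\zeta$.

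Thus $V_{t+1}\le F(\theta^t)+\zeta$. By Lemma 5, inequality (6) holds with an additive error $\zeta$. In particular,
$$V_{t+1}\le V_t+2\delta^\dagger X_t+\zeta\le V_t+1,$$
which completes the induction.

**Transitions.** Let $\theta'$ be the population update of $\theta^t$ when the truth is $\theta^\dagger$. By Lemma 10, each count of $\theta^{t+1}$ is within $2\xi$ of the corresponding count of $\theta'$.

Where $M^\dagger(i,j)>0$, both transition counts are at least $\eta/4$. Elsewhere, $g(0,\cdot)$ is linear. So both conclusions of Lemma 7 hold for $\theta^{t+1}$ up to an error $\zeta$. Lemma 8 applies directly to $\theta^t$ and $\theta^{t+1}$. Hence (7) also holds with an additive error $\zeta$.

**Conclusion.** Let $\mathcal L^\dagger$ be the loss relative to $\theta^\dagger$. The summation that gave (8) now gives
$$\min_{1\le t\le T}\mathcal L^\dagger(\theta^t)\le\frac{\kappa^\dagger(308V_1+36X_1)}{T}+O(\kappa\zeta)\le\frac\varepsilon2.$$
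Since $\langle M^\dagger,\log Q_{\theta^\dagger}\rangle\ge\langle M^\dagger,\log Q_{\theta^*}\rangle$, Lemma 10 gives $\mathcal L(\theta^t)\le\mathcal L^\dagger(\theta^t)+2\xi$.

The sample likelihood $\langle\hat M,\log Q_{\theta^t}\rangle$ is nondecreasing in $t$. Applying Lemma 10 once more gives $\mathcal L(\theta^T)\le\mathcal L(\theta^t)+2\xi$ for every $1\le t\le T$. Therefore $\mathcal L(\theta^T)\le\varepsilon/2+4\xi\le\varepsilon$. ∎
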